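\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\ea{\varepsilon_a}
\def\Lh{\widehat{L}}
\def\Uh{\widehat{U}}
\def\Dh{\widehat{D}}
\def\lh{\widehat{\ell}}
\def\uh{\widehat{u}}
\def\zh{\widehat{z}}
\def\wh{\widehat{w}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}

\title{Guarded adaptive precision incomplete LU factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive precision incomplete LU factorization of Lister, Mary, and Scott drops or rounds each factor entry according to a target accuracy $\ea$. Its backward error bound assumes that no breakdown occurs and contains an uncontrolled growth term. On some well-conditioned $n\times n$ matrices the target is missed unless the computations carry of order $n\log(1/\ea)$ bits. We add a deterministic guard that uses the error allowed in the current row and column to enlarge a pivot that is too small, without any interchanges. We prove that, barring underflow and overflow, a compute precision of $O(\log n\log\lambda)$ bits, where $\lambda=O(\|A\|_2/\ea+\sqrt n)$, makes the guarded factorization complete on every real matrix $A$ with entrywise backward error at most $1.01\ea$. The multipliers are then at most $\lambda$, and the pivots grow by a factor $O(\lambda^{\lceil\log_2 n\rceil})$. When $n$ is a power of two and $\ea\to0$, this exponent is optimal among deterministic methods whose leading factors depend only on the leading block of $A$. The guard costs extra triangular solves and can create fill. Our results are theoretical.
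\end{abstract}

\noindent\textbf{Key words.} incomplete factorizations, adaptive precision, breakdown, growth factor, rounding error analysis

\smallskip
\noindent\textbf{AMS subject classifications.} 65F05, 65F08, 65F50, 65G50

\section{Introduction}

We consider incomplete LU factorizations $A\approx\Lh\Uh$ of a general matrix $A\in\R^{n\times n}$, as used to precondition Krylov subspace methods~\cite{saad}. Outside special classes of matrices, such a factorization may meet a zero pivot, or it may finish with huge entries or with unstable triangular factors~\cite{chsa}. An error analysis that is to apply to all matrices has to rule out these events.

Lister, Mary, and Scott~\cite{lms} recently proposed the adaptive precision factorization AP-ILU. It computes in a precision with unit roundoff $\zeta$, and it stores every entry in the cheapest format compatible with an absolute target accuracy $\ea$; dropping counts as one of the formats. Their main result~\cite[Theorem~2.1]{lms} is that, \emph{provided the algorithm completes},
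\begin{equation}\label{eq.lms}
A+E=\Lh\Uh,\qquad |E|\le(1+\gamma_{c})\ea J+\gamma_{c}|\Lh||\Uh|.
\end{equation}
Here $J$ is the all-ones matrix, $c$ is the largest number of nonzeros in a row or column of the factors, and $\gamma_c=c\zeta/(1-c\zeta)$. The guarantee for the adaptive precision Cholesky factorization of Kulkarni, Demmel, and Grigori~\cite{kdg} is also conditional on success; see~\cite{sctu} for a related analysis of level-based factorizations. The last term in \eqref{eq.lms} cannot be ignored. Section~\ref{sec:example} gives matrices with condition number below $3$ on which AP-ILU completes with an error of size $1$ unless $\zeta\le2(2\ea)^{n-1}$.

There are three established remedies. The first is to interchange rows and columns. Complete and rook pivoting have quasipolynomial growth bounds~\cite{wilk,fost}. Shah and Urschel~\cite{shur} showed that complete pivoting does not always give polynomial growth, although some row permutation always does. For incomplete factorizations, Bollh\"ofer and Saad~\cite{boll,bosa} monitor the inverse factors and use pivoting to control them. All of these give up the ordering chosen in advance. The second remedy keeps the ordering and modifies small pivots or diagonal blocks~\cite{stew,lide,lld}, but small changes to the diagonal cannot prevent exponential growth (section~\ref{sec:example}). The third is randomization. Sankar, Spielman, and Teng~\cite{sst} proved that adding Gaussian noise to every entry makes polynomial growth likely without pivoting. Their analysis does not cover dropping errors that are as large as the noise and depend on it.

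In this article, we remove both the completion hypothesis and the term $|\Lh||\Uh|$ from \eqref{eq.lms}. We keep the ordering and the target accuracy, and we use no randomness. The idea is that \eqref{eq.lms} allows an error $\ea$ in every position, and the signs of these errors are ours to choose. When a pivot is small relative to the inverse factors, we choose the signs along its row or column so that they all enlarge it. Let $\lambda$ be the quantity of order $\|A\|_2/\ea+\sqrt n$ or less defined in \eqref{eq.params}. If
\[
\zeta\le n^{-2}\lambda^{-(\lceil\log_2n\rceil+3)}
\]
and there is no underflow or overflow, the resulting algorithm completes on every $A$ with $|E|\le1.01\ea J$ (Theorem~\ref{thm.main}). The worst-case compute precision thus falls from at least order $n\log(1/\ea)$ bits to $O(\log n\log\lambda)$ bits. The reason is that the pivots grow by a factor $O(\lambda^{\lceil\log_2 n\rceil})$. For $n$ a power of two and $\ea\to0$, no deterministic method without look-ahead achieves a smaller exponent (Theorem~\ref{thm.lower}).

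Several ingredients are borrowed. The storage rule is that of~\cite{lms}, and the idea of monitoring the inverse factors is from~\cite{boll}. Choosing signs to make a result large is a device from condition estimation~\cite{cmsw,hage}, and our alternation between a row and a column resembles the rook pivot search~\cite{fost}. Bounding growth through determinants goes back to Wilkinson~\cite{wilk}. To our knowledge, the use of the storage errors in place of interchanges, the growth bound of Lemma~\ref{lem.growth}, and the matching lower bound are new.

Section~\ref{sec:guard} presents and analyzes the algorithm. Section~\ref{sec:cost} deals with its storage and cost, section~\ref{sec:lower} proves the lower bound, and section~\ref{sec:concl} concludes.

We write $M_k$ for the leading $k\times k$ block of a matrix $M$. Absolute values and inequalities between matrices are entrywise, and $\sgn$ acts entrywise with $\sgn(0)=0$.

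\subsection{Arithmetic setting}

As in~\cite{lms}, we are given storage formats with unit roundoffs $\tau_1<\dots<\tau_p$, where $\tau_p=1$ may stand for dropping. Let $\st(x,t)$ be $x$ rounded to the format with the largest $\tau$ such that $\tau|x|\le t$. If no format qualifies, $x$ stays in the compute precision. We take this criterion to be evaluated exactly, and the only property we need is
\begin{equation}\label{eq.st}
|\st(x,t)-x|\le t.
\end{equation}

The entries of $A$ and $\ea$ are binary floating-point numbers in the compute precision. All operations follow the standard model with unit roundoff $\zeta$, where $(n+1)\zeta<1$, and no underflow or overflow occurs. Put $\gamma=\gamma_{n+1}$. We use three standard facts~\cite[sect.~3.1, Lemma~8.4, Theorem~8.5]{high}.
\begin{itemize}
\item An inner product $x^Ty$ of length at most $n$ is computed with error at most $\gamma|x|^T|y|$.
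\item If $y=(a-\sum_{i=1}^{m}x_iy_i)/b$ with $m\le n$, the computed $y'$ satisfies
\begin{equation}\label{eq.higham}
by'(1+\delta_0)=a-\sum_{i=1}^m x_iy_i(1+\delta_i),\qquad|\delta_i|\le\gamma.
\end{equation}
\item Substitution on a triangular system $Tx=y$ of order at most $n$ yields $\widehat x$ with $(T+\Delta T)\widehat x=y$ and $|\Delta T|\le\gamma|T|$.
\end{itemize}

\section{Guarded adaptive precision factorization}\label{sec:guard}

\subsection{Algorithm}

We compute the factors by bordering: step $k$ produces column $k$ of $\Uh$ and row $k$ of the unit lower triangular $\Lh$. Let $d_k=\uh_{kk}$ be the pivots, let $\Dh=\diag(d_k)$, and let $B=\Lh\Uh$ be the exact product, so that $B_k=\Lh_k\Uh_k$. Define
\begin{equation}\label{eq.zw}
z_k=\begin{pmatrix}-\Uh_{k-1}^{-1}\Uh_{1:k-1,k}\\1\end{pmatrix},\qquad
w_k=\begin{pmatrix}-\Lh_{k-1}^{-T}(\Lh_{k,1:k-1})^T\\1\end{pmatrix}.
\end{equation}
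Neither vector involves $d_k$. Moreover, $z_k$ does not depend on row $k$ of $\Lh$, and $w_k$ does not depend on column $k$ of $\Uh$. With $e_k$ the $k$th unit vector, we have $\Uh_kz_k=d_ke_k$ and $w_k^T\Lh_k=e_k^T$, and hence
\begin{equation}\label{eq.pivot}
d_k=B_{k,1:k}\,z_k=w_k^TB_{1:k,k}.
\end{equation}
If $d_k\ne0$, then $z_k/d_k$ is the last column of $\Uh_k^{-1}$ and $w_k^T$ is the last row of $\Lh_k^{-1}$, so
\begin{equation}\label{eq.inv}
B_k^{-1}=\begin{pmatrix}B_{k-1}^{-1}&0\\0&0\end{pmatrix}+\frac{z_kw_k^T}{d_k}.
\end{equation}

By \eqref{eq.pivot}, errors of order $\ea$ in row $k$ with the signs of $z_k$ move the pivot by an amount of order $\ea\|z_k\|_1$. The same holds for column $k$ and $w_k$. Algorithm~\ref{alg.guard} accepts a pivot only if it is of at least this order for both vectors. Otherwise it \emph{repairs} the row or the column by prescribing signs $s_{ij}$ for the errors, and makes another \emph{pass}. The storage tolerance in position $(i,j)$ is
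\[
t_{ij}=\ea\quad\text{if }s_{ij}=0,\qquad t_{ij}=\ea/4\quad\text{if }s_{ij}=\pm1.
\]
When all the $s_{ij}$ vanish, lines \ref{line.u}--\ref{line.d} are the formulas of AP-ILU.

\begin{algorithm}[htbp]
\caption{Guarded AP-ILU. All arithmetic is in precision $\zeta$.\label{alg.guard}}
\textbf{Input:} $A\in\R^{n\times n}$, target accuracy $\ea$, storage formats, compute precision $\zeta$\\
\textbf{Output:} $\Lh\Uh\approx A$
\begin{algorithmic}[1]
\FOR{$k=1\colon n$}
\STATE $s_{ik}=s_{ki}=0$ for $i=1\colon k$
\REPEAT
\STATE $\uh_{ik}=\st\big(a_{ik}+s_{ik}\ea/2-\sum_{j<i}\lh_{ij}\uh_{jk},\ t_{ik}\big)$ for $i=1\colon k-1$\label{line.u}
\STATE $\lh_{kj}=\st\big((a_{kj}+s_{kj}\ea/2-\sum_{i<j}\lh_{ki}\uh_{ij})/d_j,\ t_{kj}/|d_j|\big)$ for $j=1\colon k-1$
\STATE $d_k=\uh_{kk}=\st\big(a_{kk}+s_{kk}\ea/2-\sum_{j<k}\lh_{kj}\uh_{jk},\ t_{kk}\big)$\label{line.d}
\STATE Evaluate \eqref{eq.zw} by substitution, obtaining $\zh$ and $\wh$\label{line.zw}
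\IF{$|d_k|<\ea\|\zh\|_1/10$}
\STATE $s_{k,1:k}=\sigma\sgn(\zh)^T$, where $\sigma=1$ if $A_{k,1:k}\,\zh\ge0$ and $\sigma=-1$ otherwise \hfill(row repair)
\ELSIF{$|d_k|<\ea\|\wh\|_1/10$}
\STATE $s_{1:k,k}=\sigma\sgn(\wh)$, where $\sigma=1$ if $\wh^TA_{1:k,k}\ge0$ and $\sigma=-1$ otherwise \hfill(column repair)
\ENDIF
\UNTIL{the pass ends without a repair}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Let $\alpha\le\|A\|_2$ be the largest Euclidean norm of a row or column of $A$, and set
\begin{equation}\label{eq.params}
\beta=\alpha+2\sqrt n\,\ea,\qquad\lambda=96\beta/\ea,\qquad q=\lceil\log_2n\rceil.
\end{equation}
These quantities are used only in the analysis. The following theorem assumes nothing about $A$, which may even be singular.

\begin{theorem}\label{thm.main}
Let $A\in\R^{n\times n}$ with $n\ge2$, let $\ea>0$, and suppose that
\begin{equation}\label{eq.zeta}
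\zeta\le n^{-2}\lambda^{-(q+3)}.
\end{equation}
Then Algorithm~\ref{alg.guard} terminates after at most $n\log_2(\lambda/8)$ repairs in total, and the computed factors satisfy
\begin{equation}\label{eq.main}
A+E=\Lh\Uh,\qquad|E|\le1.01\,\ea J.
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(i)] $\|\Uh^{-1}\|_1\le12/\ea$ and $\|(\Lh\Dh)^{-1}\|_\infty\le12/\ea$. All entries of $\Lh$ and $\Dh^{-1}\Uh$ are at most $\lambda/8$ in magnitude.
\item[(ii)] $\max_k|d_k|\le\frac98\beta\lambda^{q}$. For each integer $j\ge0$, at most $2^{1-j}n$ pivots exceed $\beta\lambda^j$ in magnitude.
\item[(iii)] If AP-ILU, with the same order of summation, produces factors for which the two norms in (i) are at most $9/\ea$, then Algorithm~\ref{alg.guard} makes no repair and returns those factors.
\end{enumerate}
\end{theorem}

We need two lemmas. The first is the argument behind \eqref{eq.lms}, extended to include the shifts. It does not require \eqref{eq.zeta}.

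\begin{lemma}\label{lem.local}
In any pass of step $k$, the errors $e_{ij}=b_{ij}-a_{ij}$ with $\max(i,j)=k$ satisfy
\[
|e_{ij}-s_{ij}\ea/2|\le t_{ij}+\gamma\big(\ea+(|\Lh_k||\Uh_k|)_{ij}\big).
\]
In particular, $|e_{ij}|\le(1+\gamma)\ea+\gamma(|\Lh_k||\Uh_k|)_{ij}$.
\end{lemma}

\begin{proof}
Apply \eqref{eq.higham}, counting the shift as one of the products. The divisor $b$ is $d_j$ for an entry of $\Lh$ and $1$ for an entry of $\Uh$. If $y'$ is the computed value and $\widehat y$ the stored one, \eqref{eq.st} gives $|b\widehat y-by'|\le t_{ij}$. Now $b_{ij}$ is $b\widehat y$ plus the products $\lh_{ir}\uh_{rj}$ with $r<\min(i,j)$, so
\[
|e_{ij}-s_{ij}\ea/2|\le t_{ij}+\gamma\Big(t_{ij}+|s_{ij}|\ea/2+|b\widehat y|+\sum_{r<\min(i,j)}|\lh_{ir}\uh_{rj}|\Big).
\]
Both claims follow because $t_{ij}+|s_{ij}|\ea/2\le\ea$.
\end{proof}

The second lemma is the core of the analysis. It is a statement about exact factorizations.

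\begin{lemma}\label{lem.growth}
Let $B=LU\in\R^{m\times m}$, with $L$ unit lower triangular and $U$ upper triangular with diagonal entries $d_k\neq0$. Define $z_k$ and $w_k$ from $L$ and $U$ as in \eqref{eq.zw}. Suppose that all rows and columns of $B$ have Euclidean norm at most $\beta$ and that, for some $0<\theta\le\beta$,
\[
|d_k|\ge\theta\max(\|z_k\|_2,\|w_k\|_2),\qquad k=1\colon m.
\]
Put $\lambda=8\beta/\theta$. Then $\max_k|d_k|\le\frac98\beta\lambda^{\lceil\log_2m\rceil}$, and for each integer $j\ge0$ at most $2^{1-j}m$ pivots exceed $\beta\lambda^j$ in magnitude.
\end{lemma}

\begin{proof}
By scaling we may take $\beta=1$, so that $\lambda=8/\theta\ge8$. Fix $0<t\le1$, write $X_k=B_k^{-1}$, and define $v_0=1$ and
\begin{equation}\label{eq.vol}
v_k=\det(I+t^2X_k^TX_k)^{1/2}=\frac{\det(B_k^TB_k+t^2I)^{1/2}}{|\det B_k|}\ge1.
\end{equation}
Each of the two expressions gives a bound on $v_k/v_{k-1}$. We state both in terms of $y=8t|d_k|/\theta^2$.

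For the first, let $X=\diag(X_{k-1},0)$ and let $Q$ be an orthogonal matrix whose first column is parallel to $w_k$. The columns of
\[
\begin{pmatrix}Q\\tXQ\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}Q\\tX_kQ\end{pmatrix}
\]
span parallelepipeds of volumes $v_{k-1}$ and $v_k$. By \eqref{eq.inv}, the two matrices differ only in their first column, by a vector of norm $t\|z_k\|_2\|w_k\|_2/|d_k|\le y/8$. In the first matrix, that column is at distance at least $1$ from the span of the others, because $Q$ is orthogonal. Hence
\begin{equation}\label{eq.ratio1}
v_k/v_{k-1}\le1+y/8.
\end{equation}

For the second, let $M=B_{k-1}^TB_{k-1}+t^2I$ and $c=(B_{k,1:k-1})^T$. The positive definite matrix $B_k^TB_k+t^2I$ has leading block $M+cc^T$, and its last diagonal entry is at most $1+t^2$. Its determinant is therefore at most
\[
(1+t^2)\det(M+cc^T)=(1+t^2)(1+c^TM^{-1}c)\det M\le(1+t^2)(1+t^{-2})\det M.
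\]
Since $\det B_k=d_k\det B_{k-1}$, we obtain
\begin{equation}\label{eq.ratio2}
v_k/v_{k-1}\le\frac{1+t^2}{t|d_k|}\le\frac{2}{t|d_k|}=\frac{\lambda^2}{4y}.
\end{equation}

We claim that \eqref{eq.ratio1} and \eqref{eq.ratio2} together imply
\begin{equation}\label{eq.ratio}
v_k/v_{k-1}\le\frac{1+y}{(1+y/\lambda)^2}.
\end{equation}
If $y\ge\lambda$, the right-hand side is at least $y/(2y/\lambda)^2=\lambda^2/(4y)$, and \eqref{eq.ratio2} applies. If $y\le\lambda$, then \eqref{eq.ratio1} applies, because
\[
(1+y/8)(1+y/\lambda)^2\le(1+y/8)(1+3y/\lambda)\le1+\tfrac18y+\tfrac38y+\tfrac38y\le1+y.
\]

Now let $g(t)=\prod_{k=1}^m(1+8t|d_k|/\theta^2)$. Multiplying \eqref{eq.ratio} over $k$ gives $1\le v_m\le g(t)/g(t/\lambda)^2$, that is,
\[
g(t/\lambda)\le g(t)^{1/2},\qquad0<t\le1.
\]
The last entry of $z_k$ is $1$, so $|d_k|\ge\theta\ge\theta^2$. Hadamard's inequality then gives $g(1)\le(9/\theta^2)^m|\det B|\le(9/\theta^2)^m$. Consequently,
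\begin{equation}\label{eq.g}
g(\lambda^{-j})\le(9/\theta^2)^{m/2^j},\qquad j=0,1,2,\dots
\end{equation}
All factors of $g$ exceed $1$. With $j=\lceil\log_2m\rceil$, \eqref{eq.g} therefore yields $8\lambda^{-j}|d_k|\le9$ for every $k$. Finally, if $N$ pivots exceed $\lambda^j$ in magnitude, then $(8/\theta^2)^N\le g(\lambda^{-j})$. As $9/\theta^2\le(8/\theta^2)^2$, \eqref{eq.g} gives $N\le2m/2^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
All the inequalities involved are homogeneous, so we divide $A$, $\Uh$, and $\ea$ by $\beta$ and assume $\beta=1$. Then $\ea=96/\lambda$, $\lambda\ge192$, and $|a_{ij}|+2\ea\le1$. Put
\[
\theta=\ea/12=8/\lambda,\qquad K=n\lambda^{q+2}/32.
\]
By \eqref{eq.zeta}, $\gamma\le2n\zeta$, and hence
\begin{equation}\label{eq.gK}
\gamma\le\gamma K\le1/(16\lambda).
\end{equation}
We show by induction on $k$ that step $k$ terminates and that
\begin{equation}\label{eq.ind}
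|B_k-A_k|\le1.01\ea J,\qquad|d_j|\ge\theta\max(\|z_j\|_1,\|w_j\|_1)\quad\text{for }j\le k.
\end{equation}
There is nothing to prove for $k=0$.

\emph{Consequences of the induction hypothesis.}
Assume \eqref{eq.ind} for $k-1$, and write $L$, $U$, $D$ for $\Lh_{k-1}$, $\Uh_{k-1}$, $\Dh_{k-1}$. The rows and columns of $B_{k-1}$ have Euclidean norm at most $1$, so Lemma~\ref{lem.growth} gives $|d_j|\le2\lambda^q$ for $j<k$. The columns of $U^{-1}$ are the vectors $z_j/d_j$ and the rows of $(LD)^{-1}$ are the vectors $w_j^T/d_j$, padded with zeros. Thus
\[
\|U^{-1}\|_1\le\lambda/8,\qquad\|(LD)^{-1}\|_\infty\le\lambda/8.
\]
It follows that the entries of $L=B_{k-1}U^{-1}$ and of $D^{-1}U=(LD)^{-1}B_{k-1}$ are at most $\lambda/8$ in magnitude. Therefore $\|L\|_\infty\le n\lambda/8$, $\|L^{-1}\|_\infty\le\lambda^{q+1}/4$, and $\|U\|_1\le n\lambda^{q+1}/4$, so that
\begin{equation}\label{eq.cond}
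\|L\|_\infty\|L^{-1}\|_\infty\le K,\qquad\|U\|_1\|U^{-1}\|_1\le K.
\end{equation}

\emph{Errors in one pass.}
Consider any pass of step $k$. Let $u=\Uh_{1:k-1,k}$ and $\ell^T=\Lh_{k,1:k-1}$, and let $b=Lu$ and $c^T=\ell^TU$ be the corresponding parts of $B_k$. By \eqref{eq.cond}, the entries of $|L||u|$ are at most $K\|b\|_\infty$, and those of $|\ell|^T|U|$ are at most $K\|c\|_\infty$. Lemma~\ref{lem.local} gives $\|b\|_\infty\le1+\gamma K\|b\|_\infty$, so $\|b\|_\infty\le2$. In the same way, $\|c\|_\infty\le2$. Hence
\[
\|u\|_\infty\le\lambda^{q+1}/2,\qquad\|\ell\|_\infty\le\lambda/4,\qquad|\ell|^T|u|\le4K.
\]
Since $d_k=b_{kk}-\ell^Tu$, Lemma~\ref{lem.local} also gives $|d_k|\le1+\gamma(4K+|d_k|)+4K$, and so $|d_k|\le5K$. Every entry in the last row or column of $|\Lh_k||\Uh_k|$ is thus at most $9K$. By \eqref{eq.gK}, $\gamma(\ea+9K)\le10\gamma K\le\ea/100$. We conclude that, in every pass,
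\begin{equation}\label{eq.e}
|e_{ij}-s_{ij}\ea/2|\le t_{ij}+\ea/100,\qquad\max(i,j)=k.
\end{equation}
In particular $|e_{ij}|\le1.01\ea$ and $|b_{ij}|\le1$.

\emph{Errors in the guard.}
The backward error of substitution, together with \eqref{eq.cond} and \eqref{eq.gK}, gives
\begin{equation}\label{eq.zerr}
\|\zh-z_k\|_1\le\frac{\|\zh\|_1}{16\lambda},\qquad\|\wh-w_k\|_1\le\frac{\|\wh\|_1}{16\lambda}.
\end{equation}
The two thresholds in the tests are computed with relative error at most $\gamma$, so they lie between $0.099\ea$ and $0.101\ea$ times $\|\zh\|_1$ and $\|\wh\|_1$, respectively. If a pass ends without a repair, then
\[
|d_k|\ge0.099\ea\|\zh\|_1\ge\theta\|z_k\|_1,
\]
and likewise for $w_k$. Thus \eqref{eq.ind} holds for $k$ if step $k$ terminates.

\emph{Effect of a repair.}
Suppose that a pass with pivot $d_k$ ends in a row repair. The next pass computes the same $u$, and hence has the same $z_k$ and $\zh$. Denote its pivot by $d_k'$ and its last row of $B_k$ by $r^T$. By \eqref{eq.e}, the new errors satisfy $\sigma e_{kj}\zh_j\ge0.24\ea|\zh_j|$ for all $j\le k$. Since $\sigma$ is the sign of a computed inner product, $\sigma A_{k,1:k}\,\zh\ge-\gamma\|\zh\|_1$. Using \eqref{eq.pivot}, \eqref{eq.zerr}, and $\|r\|_\infty\le1$, we obtain
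\begin{equation}\label{eq.repair}
\sigma d_k'=\sigma r^T\zh+\sigma r^T(z_k-\zh)\ge\Big(0.24\ea-\frac1{8\lambda}\Big)\|\zh\|_1\ge0.23\ea\|\zh\|_1.
\end{equation}
The test failed, so $|d_k|<0.101\ea\|\zh\|_1$. Also $\|\zh\|_1\ge1$. Hence
\[
|d_k'|\ge2\max(|d_k|,\theta).
\]
A column repair leaves $\ell$, $w_k$, and $\wh$ unchanged, and the second expression in \eqref{eq.pivot} gives the same conclusion. As $|d_k|\le5K$ in every pass, step $k$ terminates. This completes the induction.

\emph{Conclusion.}
For $k=n$, \eqref{eq.ind} gives \eqref{eq.main}. The first part of the proof, applied to the complete factors, gives (i), and Lemma~\ref{lem.growth} gives (ii). If step $k$ makes $R_k\ge0$ repairs, its final pivot satisfies $|d_k|\ge2^{R_k}\theta$. By Hadamard's inequality,
\[
\sum_{k=1}^nR_k\le\log_2\big(|\det B|/\theta^n\big)\le n\log_2(\lambda/8).
\]
For (iii), suppose that no repair has been made before step $k$. The first pass of step $k$ then reproduces the entries of AP-ILU. By assumption and \eqref{eq.zerr}, $|d_k|\ge\ea\|z_k\|_1/9\ge0.11\ea\|\zh\|_1$, and likewise for $\wh$. So no repair is made at step $k$ either.
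\end{proof}

\begin{remark}
Condition \eqref{eq.zeta} is a worst-case requirement, and double precision meets it only for very small problems. For larger $\zeta$ we do not guarantee termination. However, whenever Algorithm~\ref{alg.guard} does complete, Lemma~\ref{lem.local} shows that it satisfies \eqref{eq.lms} with $\gamma_{n+1}$ in place of $\gamma_c$. Counting only nonzero products reduces this constant to $\gamma_{c+1}$.
\end{remark}

\begin{remark}
The bounds on the inverse factors in (i) do not depend on $n$ or $A$. They are optimal up to a constant factor, since for $A=0$ any factorization satisfying \eqref{eq.main} has $|d_1|\le1.01\ea$. The bound on the entries says that every pivot is a threshold rook pivot for $A+E$, with threshold $8/\lambda$, although nothing has been interchanged.
\end{remark}

\begin{remark}
Any permutation or scaling chosen before the factorization can be kept. The theorem then applies to the permuted and scaled matrix.
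\end{remark}

\subsection{Example}\label{sec:example}

The following example can be checked by hand. Let $n\ge3$ and $\ea\le1/40$, and let $\delta$ be the power of two in $(\ea,2\ea]$. Take
\[
A=\begin{pmatrix}\delta&&&1\\1&\ddots&&\\&\ddots&\delta&\\&&1&1\end{pmatrix}.
\]
With $\delta$ replaced by $0$, this matrix has singular values $1$ and $(\sqrt5\pm1)/2$. Hence $\kappa_2(A)<3$.

For $k<n$, AP-ILU computes $d_k=\delta$, $\lh_{k+1,k}=1/\delta$, and $\uh_{kn}=(-\delta)^{1-k}$. These are powers of two up to sign, none is dropped, and all are stored exactly. The last pivot should be $1+(-\delta)^{1-n}$. If $\zeta>2\delta^{n-1}$, rounding to nearest loses the $1$, and the algorithm completes with $e_{nn}=-1$. For $\ea=2^{-9}$, this happens in double precision already at $n=8$. Modifying pivots does not remove the growth: in exact arithmetic, changing the diagonal by at most $\delta$ per entry either causes breakdown or leaves $|u_{n-1,n}|\ge(2\delta)^{2-n}$.

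Algorithm~\ref{alg.guard} detects the problem at step $2$, where $w_2=(-1/\delta,1)^T$ and $d_2=\delta$. The column repair puts an entry of size about $\ea/2$ in position $(1,2)$. Under \eqref{eq.zeta}, the column version of \eqref{eq.repair} shows that this raises $|d_2|$ above $0.1$. For $n=1024$ and $\ea=2^{-9}$, AP-ILU has an error of size $1$ with any significand shorter than $8183$ bits. Condition \eqref{eq.zeta} holds with $231$ bits.

\section{Storage and cost}\label{sec:cost}

\subsection{Storage}

The call $\st(x,t)$ accepts any format with unit roundoff at most $t/|x|$. We therefore say that it \emph{requests} $\log_2\max(1,|x|/t)$ significand bits. Large pivots are rare, so the average request is much smaller than the compute precision in \eqref{eq.zeta}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm.main}, the number of significand bits requested for the final entries of the factors, averaged over the $n^2$ positions, is at most $2\log_2\lambda$.
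\end{corollary}

\begin{proof}
Row $k$ of $\Uh$ and the subdiagonal part of column $k$ of $\Lh$ contain $2(n-k)+1$ positions. By Theorem~\ref{thm.main}(i), both $|\uh_{kj}|$ and $|\lh_{ik}d_k|$ are at most $\lambda|d_k|/8$. Since $t_{ij}\ge\ea/4$ and $|d_k|\ge\ea/12$, each of the corresponding calls has
\[
|x|/t\le1+\frac{\lambda|d_k|}{2\ea}\le\frac{\lambda|d_k|}{\ea}.
\]
With $\det B_0=1$, Hadamard's inequality gives
\[
\prod_{k=1}^n|d_k|^{2(n-k)+1}=\prod_{m=1}^n|\det B_m\det B_{m-1}|\le\beta^{n^2}.
\]
The total request is thus at most $n^2\log_2(\lambda\beta/\ea)\le2n^2\log_2\lambda$.
\end{proof}

Positions with $s_{ij}=0$ are dropped or rounded by exactly the rule of~\cite{lms}. A repair can, however, turn zeros of its row or column into nonzeros, and these can cause further fill. We prove no bound on the number of nonzeros.

\subsection{Cost}

Under \eqref{eq.zeta} there are at most $n\log_2\lambda$ passes, and exactly $n$ if no repair is made. A pass consists of four substitutions with the current factors and needs $O(n)$ workspace. The total cost is therefore $O(n\log\lambda\cdot\nnz(\Lh+\Uh))$ operations in precision $\zeta$. For sparse factors this can be far more than the cost of AP-ILU, but line~\ref{line.zw} can be skipped whenever a cheaper bound settles the tests.

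\begin{remark}
Suppose that upper bounds $\mu_i\ge\|z_i\|_1/|d_i|$ and $\nu_i\ge\|w_i\|_1$ have been saved for $i<k$. By \eqref{eq.zw},
\[
\|z_k\|_1\le1+\sum_{i<k}\mu_i|\uh_{ik}|,\qquad\|w_k\|_1\le1+\sum_{j<k}|\lh_{kj}|\nu_j.
\]
These bounds cost $O(1)$ operations per new nonzero. If both, evaluated with upward rounding, are at most $10|d_k|/\ea$, the step can be accepted at once. Indeed, the proof of \eqref{eq.main}, (i), and (ii) uses acceptance only to obtain \eqref{eq.ind}. If this happens at every step, the guard costs $O(\nnz(\Lh+\Uh))$ operations in total. In exact arithmetic, the recurrences give the exact norms when the factors have positive diagonal and nonpositive off-diagonal entries.
\end{remark}

\section{Optimality of the growth bound}\label{sec:lower}

We say that a deterministic factorization method has \emph{no look-ahead} if, for fixed $n$ and $\ea$, the blocks $\Lh_k$ and $\Uh_k$ are functions of $A_k$ alone for every $k$. AP-ILU has this property, with or without replacement of small pivots, and so does Algorithm~\ref{alg.guard}. The next result places no restriction on the cost of such a method, on its precision, or on its fill.

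\begin{theorem}\label{thm.lower}
Let $n=2^q$ with $q\ge1$, and let $0<\ea\le1/(10n)$. Consider a deterministic method with no look-ahead. Suppose that, for every $A\in\R^{n\times n}$ whose rows and columns have Euclidean norm at most $\sqrt q$, it returns a unit lower triangular $\Lh$ and a nonsingular upper triangular $\Uh$ with $|\Lh\Uh-A|\le2\ea J$. Then, for one of these matrices,
\[
|\uh_{nn}|\ge(8n\ea)^{-q}.
\]
\end{theorem}

\begin{proof}
Put $\eta=2n\ea\le1/5$, so that every block of $E=\Lh\Uh-A$ has $2$-norm at most $\eta$. We build $A$ by successive bordering. Once $A_k$ is chosen, $B_k=\Lh_k\Uh_k$ is determined, and we may use it to choose the next border.

Start with $A_{n/2}=0$. Then $B_{n/2}$ has $n/2$ singular values that are at most $\eta$.

Suppose that $B_k$ has $2r$ singular values that are at most $s\le1$. Write $B_kV_i=Y_i\Sigma_i$ for $i=1,2$, where $[V_1,V_2]$ and $[Y_1,Y_2]$ have $2r$ orthonormal columns and the $r\times r$ matrices $\Sigma_i$ satisfy $\|\Sigma_i\|_2\le s$. Choose
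\[
A_{k+r}=\begin{pmatrix}A_k&Y_1\\V_2^T&0\end{pmatrix},\qquad\text{so that}\qquad
B_{k+r}=\begin{pmatrix}B_k&Y_1+E_{12}\\V_2^T+E_{21}&E_{22}\end{pmatrix}.
\]
For $\xi\in\R^r$, define
\[
\phi=-(I+E_{21}V_2)^{-1}(E_{21}V_1-E_{22}\Sigma_1)\xi,\qquad
x=\begin{pmatrix}V_1\xi+V_2\phi\\-\Sigma_1\xi\end{pmatrix}.
\]
Then $\|\phi\|_2\le2\eta\|\xi\|_2/(1-\eta)\le3\eta\|\xi\|_2$ and $\|x\|_2\ge\|\xi\|_2$. Direct multiplication gives
\[
B_{k+r}x=\begin{pmatrix}Y_2\Sigma_2\phi-E_{12}\Sigma_1\xi\\0\end{pmatrix},\qquad\|B_{k+r}x\|_2\le4\eta s\|x\|_2.
\]
These vectors $x$ form a subspace of dimension $r$. Hence $B_{k+r}$ has $r$ singular values that are at most $4\eta s\le1$.

We apply this step with $r=n/4,n/8,\dots,1$, that is, $q-1$ times. The result is a nonsingular matrix $B_{n-1}$ whose smallest singular value satisfies $s_*\le\eta(4\eta)^{q-1}$. Let $B_{n-1}v=s_*y$ with unit vectors $v$ and $y$. Complete $A$ with last column $(y^T,0)^T$ and last row $(v^T,0)$. For some vectors $f$ and $f'$ of norm at most $\eta$,
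\[
\uh_{nn}=e_{nn}-(v+f)^TB_{n-1}^{-1}(y+f').
\]
Since $v^TB_{n-1}^{-1}y=\|B_{n-1}^{-1}\|_2=1/s_*$, we obtain
\[
|\uh_{nn}|\ge\frac{1-2\eta-\eta^2}{s_*}-\eta\ge2(4\eta)^{-q}-\eta\ge(4\eta)^{-q}.
\]

Each of the $q$ borders adds at most $1$ to the squared norm of any row or column. Thus $A$ is an admissible input, and so is each intermediate matrix padded with zeros.
\end{proof}

Algorithm~\ref{alg.guard} satisfies the hypotheses of Theorem~\ref{thm.lower} if the input is first rounded to the compute precision and $\zeta$ is chosen from \eqref{eq.zeta} with $\beta=\sqrt q+1$. By Theorem~\ref{thm.main}(ii), its pivots are then at most
\[
\tfrac98(\sqrt q+1)\big(96(\sqrt q+1)/\ea\big)^q.
\]
Hence, for each fixed $n=2^q$, the smallest pivot bound that a deterministic method with no look-ahead can guarantee is of exact order $\ea^{-\log_2n}$ as $\ea\to0$.

\section{Conclusion}\label{sec:concl}

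We have added to AP-ILU a guard that chooses the signs of the storage errors in a row or column whose pivot is too small. With a compute precision of $O(\log n\log\lambda)$ bits, and barring underflow and overflow, the guarded factorization completes on every real matrix and meets the target accuracy to within one percent. It makes no interchanges, keeps the inverse factors bounded, and returns the factors of AP-ILU when these already have moderate inverses. For $n$ a power of two, the exponent in its pivot bound is optimal among deterministic methods with no look-ahead.

Several questions remain open. First, we have run no experiments, and it remains to be seen how often repairs occur in practice, how much fill they cause, and how they affect Krylov convergence. Second, repairs do not preserve symmetry, so the incomplete Cholesky factorization of~\cite{lms} is not covered. Third, the rarity of large pivots suggests that only a few operations need the full precision \eqref{eq.zeta}. Finally, Theorem~\ref{thm.lower} does not apply to methods that randomize or look ahead, and it would be interesting to know what these can achieve while dropping at the level $\ea$.

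\begin{thebibliography}{99}

\bibitem{boll} M.~Bollh\"ofer, \emph{A robust ILU with pivoting based on monitoring the growth of the inverse factors}, Linear Algebra Appl., 338 (2001), pp.~201--218.

\bibitem{bosa} M.~Bollh\"ofer and Y.~Saad, \emph{Multilevel preconditioners constructed from inverse-based ILUs}, SIAM J. Sci. Comput., 27 (2006), pp.~1627--1650.

\bibitem{chsa} E.~Chow and Y.~Saad, \emph{Experimental study of ILU preconditioners for indefinite matrices}, J. Comput. Appl. Math., 86 (1997), pp.~387--414.

\bibitem{cmsw} A.~K. Cline, C.~B. Moler, G.~W. Stewart, and J.~H. Wilkinson, \emph{An estimate for the condition number of a matrix}, SIAM J. Numer. Anal., 16 (1979), pp.~368--375.

\bibitem{fost} L.~V. Foster, \emph{The growth factor and efficiency of Gaussian elimination with rook pivoting}, J. Comput. Appl. Math., 86 (1997), pp.~177--194.

\bibitem{hage} W.~W. Hager, \emph{Condition estimates}, SIAM J. Sci. Statist. Comput., 5 (1984), pp.~311--316.

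\bibitem{high} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{kdg} S.~Kulkarni, J.~W. Demmel, and L.~Grigori, \emph{Adaptive precision Cholesky with error guarantees}, arXiv:2611.19687, 2026.

\bibitem{lide} X.~S. Li and J.~W. Demmel, \emph{Making sparse Gaussian elimination scalable by static pivoting}, in Proceedings of the 1998 ACM/IEEE Conference on Supercomputing, 1998.

\bibitem{lld} N.~Lindquist, P.~Luszczek, and J.~Dongarra, \emph{The stability of block eliminations and additive modifications}, arXiv:2509.07305, 2025.

\bibitem{lms} A.~Lister, T.~Mary, and J.~Scott, \emph{Adaptive precision incomplete matrix factorization}, arXiv:2611.28235, 2026.

\bibitem{saad} Y.~Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed., SIAM, Philadelphia, 2003.

\bibitem{sst} A.~Sankar, D.~A. Spielman, and S.-H. Teng, \emph{Smoothed analysis of the condition numbers and growth factors of matrices}, SIAM J. Matrix Anal. Appl., 28 (2006), pp.~446--476.

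\bibitem{sctu} J.~Scott and M.~T\r{u}ma, \emph{Backward error and scaling in level-based ILU(k) and IC(k) preconditioners}, arXiv:2611.30282, 2026.

\bibitem{shur} R.~Shah and J.~Urschel, \emph{Entry growth in Gaussian elimination}, arXiv:2608.19189, 2026.

\bibitem{stew} G.~W. Stewart, \emph{Modifying pivot elements in Gaussian elimination}, Math. Comp., 28 (1974), pp.~537--542.

\bibitem{wilk} J.~H. Wilkinson, \emph{Error analysis of direct methods of matrix inversion}, J. ACM, 8 (1961), pp.~281--330.

\end{thebibliography}

\end{document}
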